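\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\upr}{\overline{P}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Which Credal Sets Have Small Finite Approximations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many states and probabilities a finite model needs in order to
reproduce, within a tolerance $\epsilon$, E-admissible choice from all subsets
of $n$ options. The credal set is fixed but arbitrary, the loss function is the
worst possible, and the model may not enlarge the range of the losses. Let
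$\kappa$ be the largest number of disjoint events whose upper probability
exceeds $\epsilon$. Up to logarithmic factors and an arbitrarily small change of
tolerance, on which the constants depend, $\kappa$ states are necessary and
sufficient until $\kappa$ becomes exponential in $n$. Consequently, every credal
set has a critical tolerance. Above it, $O(\log n)$ states and polynomially many
probabilities suffice. Below it, both numbers are exponential in $n$. For convex
credal sets, we bound the exponential growth rate of the number of probabilities
below the critical tolerance to within a factor $\eu$.
\end{abstract}

\maketitle

\section{Introduction}

A decision maker whose beliefs are described by a set of probabilities, a credal
set, may accept any option which maximises expected utility under some member of
that set. This rule is known as E-admissibility \cite{levi}, and it underlies
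the theory of coherent choice functions \cite{ssk}. To compute with it, one
replaces the state space and the credal set by finite ones. Troffaes
\cite{troffaes} bounded the resulting error for arbitrary credal sets. For $n$
options and precision $\epsilon$ on the losses, his construction uses up to
$(1+1/\epsilon)^n$ states, and his bound on the number of probabilities is
exponential in the number of states. He remarked that such bounds are attained
only in extreme situations, and that additional structure may permit much
smaller ones.

This paper identifies the extreme situations. We fix a credal set, and ask for
the smallest finite models which reproduce choice from every subset of the $n$
options, for the worst loss function. The models need not come from a partition
of the state space, but may not enlarge the range of the losses. The answer
depends on the largest number $\kappa$ of disjoint events whose upper probability
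exceeds the tolerance. Allowing an arbitrarily small change of tolerance, on
which the constants depend, the number of states needed lies between
$c\min\{\kappa,\exp(cn)\}$ and $C\kappa\log(2\kappa)\log n$. For convex credal
sets, large $n$, and $\kappa\ge(\log n)^3$, the logarithm of the number of
probabilities is determined up to a constant factor in the same sense.

In particular, there is a sharp threshold. For example, take a contamination
class with weight $0.1$ on an infinite space. At any fixed tolerance above
$0.1$, it needs only $O(\log n)$ states and polynomially many probabilities. At
any fixed tolerance below $0.1$, it needs exponentially many of both.

Several ingredients are known. The quantity $\kappa$ is the fragmentation number
of Blanchard, Shetty, and Rakhlin \cite{bsr}, who use it in online learning and
relate its finiteness to domination by a single measure; see also \cite{kalton}.
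The underlying alternative, between a dominating measure and many disjoint events
of large probability, is classical in the study of weak compactness
\cite{rosenthal}. Weakly compact credal sets appear in decision theory in
\cite{cmmt}. On a space of $m$ states, $\exp(O(\log m\log n))$ probabilities
suffice to approximate $n$ bounded expectations to a fixed precision
\cite{althofer}; see \cite{carl,alsv} for more on such covering numbers. To my
knowledge, what is new here is the sharp threshold, together with nearly matching
bounds for each individual credal set. The lower bounds use only the choices, and
not the expectations, which a model must reproduce.

Section~\ref{sec:choice} defines the approximations and their size.
Section~\ref{sec:small} constructs small approximations, and
Section~\ref{sec:states} shows that their number of states is nearly optimal.
Section~\ref{sec:critical} derives the threshold, and classifies all credal sets
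into three types. Section~\ref{sec:convex} sharpens the bounds on the number of
probabilities for convex credal sets. Section~\ref{sec:conclusion} collects some
remarks, and an appendix proves three combinatorial lemmas.

\section{Choice Functions And Their Approximations}
\label{sec:choice}

We use the notation of \cite{troffaes}, whose results are cited by their numbers
in the arXiv version. A \emph{charge} is a finitely additive probability on all
subsets of a set $\Omega$. A \emph{credal set} $\M$ is any non-empty set of
charges. Its upper probability is $\upr(A)=\sup_{P\in\M}P(A)$.

A decision problem $(\Omega,D,\M,L)$ has a finite set $D$ of options and a
bounded loss function $L$. Write $f_d=-L(d,\cdot)$, and write $E_P(d)$ or
$E_P(f_d)$ for its expectation. Let $\osc f=\sup f-\inf f$ and
$R_D=\max_{d\in D}\osc f_d$. Errors in \cite{troffaes} are relative to the range
of the losses, so we fix the utility scale and \emph{assume throughout that
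$R_D\le1$}.

A \emph{menu} is a non-empty subset $B$ of $D$. The \emph{regret} of $d\in B$ is
\[
  r(d,B)=\inf_{P\in\M}\max_{e\in B}\bigl(E_P(e)-E_P(d)\bigr).
\]
Put $\opt^\gamma(B)=\{d\in B\colon r(d,B)\le\gamma\}$. These are the options of
$B$ which are optimal within $\gamma$ under some member of the closure of $\M$
\cite[Lemma~9]{troffaes}.

\begin{definition}\label{def:approx}
An \emph{$\epsilon$-approximation} of $(\Omega,D,\M,L)$ is a decision problem
$(\hat\Omega,D,\hat\M,\hat L)$, with $\hat\Omega$ and $\hat\M$ finite and
$\hat R_D\le1$, whose regret $\hat r$ satisfies, for some
$\alpha\in[0,\epsilon]$,
\[
  r(d,B)+\alpha-\epsilon\le\hat r(d,B)\le r(d,B)+\alpha
  \qquad\text{for all }d\in B\subseteq D.
\]
\end{definition}

For all menus and all $\gamma\ge0$, we then have
\[
  \opt^\gamma(B)\subseteq\widehat{\opt}{}^{\,\gamma+\alpha}(B)
  \subseteq\opt^{\gamma+\epsilon}(B).
\]
This is the kind of guarantee given by \cite[Theorem~6]{troffaes}. The condition
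$\hat R_D\le1$ holds for the losses constructed there. Some such condition is
needed: a large simplex contains the unit cube, so $n+1$ states with large losses
can represent any vectors of $n$ expectations.

\begin{definition}
Fix $\M$, and let $n\ge2$ and $\epsilon>0$. Let $S(n,\epsilon)$ be the least $m$
such that every decision problem with credal set $\M$ and at most $n$ options has
an $\epsilon$-approximation with $|\hat\Omega|\le m$. Define $N(n,\epsilon)$ in
the same way, with $|\hat\M|$ in place of $|\hat\Omega|$.
\end{definition}

\begin{definition}
For $\eta\ge0$, the \emph{fragmentation number} $\kappa(\eta)$ is the supremum of
all $k$ for which there are disjoint events $A_1,\dots,A_k$ with
$\upr(A_i)>\eta$ for every $i$.
\end{definition}

So $\kappa$ is non-increasing, possibly infinite, at least one for $\eta<1$, and
zero for $\eta\ge1$.

\begin{lemma}\label{lem:basic}
The following statements hold.
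\begin{enumerate}[(i)]
\item For every problem and every $\delta>0$, there is a problem with a finite
state space, a closed credal set, and $R_D\le1$, whose regrets differ from the
original ones by at most $\delta$. Its fragmentation numbers are no larger, and
its credal set is convex if $\M$ is.
\item $S(n,\epsilon)\le N(n,\epsilon)\le n2^n$ and $S(n,\epsilon)\le2^n$.
\item If $f_e-f_d\le1$ and $\epsilon\le1$, then $\hat f_e-\hat f_d\le4$ in every
$\epsilon$-approximation.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) As in \cite[Lemma~2]{troffaes}, take a finite partition on whose cells every
$f_d$ varies by at most $\delta$, and replace $f_d$ by its infimum on each cell.
Restrict the members of $\M$ to the partition. Closing the resulting set changes
neither regrets nor upper probabilities.

(ii) Apply (i) with $\delta=\epsilon/2$, and keep one charge attaining each of
the at most $n2^n$ regrets. For each such charge, the vector
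$(E_P(d)-\min f_d)_{d\in D}$ lies in $[0,1]^D$, and so is the mean of a
probability on $\{0,1\}^D$. Hence $2^n$ states suffice. Finally, given any
approximation, we can use its charges as new states, with gambles
$\hat P\mapsto E_{\hat P}(\hat f_d)$, and use the point masses as credal set.
Hence $S\le N$.

(iii) We have $\hat r(d,\{d,e\})\le1+\alpha\le2$. So $\hat f_e-\hat f_d$ has
expectation at most $2$ under some charge, and its oscillation is at most $2$.
\end{proof}

All logarithms are natural. We use two standard inequalities \cite{blm}.
Hoeffding's lemma says that $\log E(\exp(uh))\le uE(h)+u^2/8$ if $\osc h\le1$.
The Chernoff bounds say that, if $X$ is a sum of independent $[0,1]$-valued
variables, $E(X)\le m$, and $0<\theta\le1$, then
\begin{equation}\label{eq:chernoff}
  \Pr(X-E(X)\ge\theta m)\le\exp(-\theta^2m/3),\qquad
  \Pr(E(X)-X\ge\theta m)\le\exp(-\theta^2m/2).
\end{equation}

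\section{Small Approximations}
\label{sec:small}

In this section, let $\eta\ge0$, let $k\ge1$ be an integer with
$\kappa(\eta)\le k$, and let $0<\delta<1$. Put
\[
  \lambda=k/\delta,\qquad t=\lfloor\log(2\lambda)/(2\delta^2)\rfloor.
\]
The first lemma is a quantitative form of the domination results mentioned in
the introduction. For the threshold, it matters that $\eta$ occurs with
coefficient one.

\begin{lemma}\label{lem:dominate}
If $\Omega$ is finite, there is a probability $\mu$ such that
$\upr(A)\le\eta+\delta+\lambda\mu(A)$ for every event $A$.
\end{lemma}
\begin{proof}
Suppose not. Apply the minimax theorem to the finite game with payoff
$\upr(A)-\lambda1_A(w)$. It gives a random event $A$ such that
\[
  E(\upr(A))>\eta+\delta+\lambda p,
  \qquad\text{where }p=\max_{w\in\Omega}\Pr(w\in A).
\]
Take $m=\lceil\lambda\rceil$ independent copies $A_1,\dots,A_m$, and let
$A_i'=A_i\setminus\bigcup_{j<i}A_j$. Each state belongs to $\bigcup_{j<i}A_j$
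with probability at most $(m-1)p\le\lambda p$. Therefore
$E(P(A_i')\mid A_i)\ge P(A_i)-\lambda p$ for every $P\in\M$, and so
$E(\upr(A_i')\mid A_i)\ge\upr(A_i)-\lambda p$. It follows that
\[
  E\Bigl(\sum_{i=1}^m\upr(A_i')\Bigr)>m(\eta+\delta)\ge m\eta+k.
\]
But the $A_i'$ are disjoint, so at most $k$ of them have upper probability above
$\eta$. The sum is thus always at most $m\eta+k$, a contradiction.
\end{proof}

Consider a problem with finite $\Omega$, closed $\M$, and at most $n$ options.
Let $g_e=f_e-\min f_e$, so that $0\le g_e\le1$. For $P\in\M$, define
\[
  Q_P(w)=\min\{P(w),\lambda\mu(w)\},\qquad \sigma(P)=1-Q_P(\Omega),
\]
\[
  x_e(P)=E_P(g_e),\qquad x^\circ_e(P)=\sum_{w\in\Omega}Q_P(w)g_e(w).
\]
Lemma~\ref{lem:dominate}, applied to $A=\{w\colon P(w)>\lambda\mu(w)\}$, gives
\begin{equation}\label{eq:truncate}
  0\le x_e(P)-x^\circ_e(P)\le\sigma(P)\le\eta+\delta.
\end{equation}
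We now sort the truncated charges by the usual relative entropy argument for
multiplicative weights \cite{freund,ttv}.

\begin{lemma}\label{lem:classes}
In this setting, $\M$ is a union of at most $\binom{2n+t}{t}$ closed sets, called
classes, such that for all $P$ and $P'$ in the same class and all $e\in D$,
\[
  |x^\circ_e(P)-x^\circ_e(P')|\le2\delta
  \qquad\text{and}\qquad
  |E_P(e)-E_{P'}(e)|\le\eta+3\delta.
\]
\end{lemma}
\begin{proof}
Add a state $*$ at which every $g_e$ vanishes, and let $\Delta$ be the point mass
at $*$. Fix $P$, and put $Q=Q_P+\sigma(P)\Delta$. Start from
$\nu=(\mu+\Delta)/2$. As $Q\le2\lambda\nu$, the relative entropy
$\sum_wQ(w)\log(Q(w)/\nu(w))$ is at most $\log(2\lambda)$.

As long as some $h\in\{\pm g_e\colon e\in D\}$ has $E_Q(h)-E_\nu(h)>\delta$,
replace $\nu$ by the probability proportional to $\nu\exp(4\delta h)$. By
Hoeffding's lemma, the relative entropy decreases by
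\[
  4\delta E_Q(h)-\log E_\nu(\exp(4\delta h))
  \ge4\delta(E_Q(h)-E_\nu(h))-2\delta^2>2\delta^2.
\]
It is never negative, so we stop after at most $t$ steps. At that point,
$|x^\circ_e(P)-E_\nu(g_e)|\le\delta$ for every $e$.

The final $\nu$ is determined by a multiset of at most $t$ elements from a set of
at most $2n$, so there are at most $\binom{2n+t}{t}$ possibilities. For each of
them, let its class consist of all $P\in\M$ satisfying the last inequality for
every $e$. This proves the first bound, and Eq.~\eqref{eq:truncate} gives the
second.
\end{proof}

Picking one charge from each class would let the error $\eta$ occur twice, once
for the chosen option and once for its competitor. We avoid this by picking one
for each class and each option.

\begin{lemma}\label{lem:small}
Every problem with credal set $\M$ and at most $n$ options has an
$(\eta+17\delta)$-approximation with
\[
  |\hat\M|\le n\binom{2n+t}{t},\qquad
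  |\hat\Omega|\le\bigl\lceil9\lambda\delta^{-2}
  \log\bigl(4n(n+1)(2n+1)^t\bigr)\bigr\rceil.
\]
\end{lemma}
\begin{proof}
First let $\Omega$ be finite and $\M$ closed. For each non-empty class and each
$d\in D$, choose $P'$ in the class maximising $x_d$. Define $y\in[0,1]^D$ by
\[
  y_d=x_d(P'),\qquad y_e=x^\circ_e(P')\quad\text{for }e\ne d.
\]
Let $Y$ be the set of these vectors, so that
$|Y|\le n\binom{2n+t}{t}\le n(2n+1)^t$. Put
\[
  r_Y(d,B)=\min_{y\in Y}\max_{e\in B}
  \bigl((y_e+\min f_e)-(y_d+\min f_d)\bigr).
\]
By Eq.~\eqref{eq:truncate}, all coordinates of $x(P')-y$ lie in
$[0,\eta+\delta]$. Hence $r_Y\ge r-\eta-\delta$. Conversely, let $P$ attain
$r(d,B)$, and take the vector $y$ belonging to $d$ and a class of $P$. Then
$y_d\ge x_d(P)$, and $y_e\le x_e(P)+2\delta$ for $e\ne d$. So
\begin{equation}\label{eq:ry}
  r-\eta-\delta\le r_Y\le r+2\delta.
\end{equation}

Next, we represent $Y$ by probabilities with bounded densities. Let $W$ be the
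disjoint union of $\Omega$, $\{*\}$, and $\{0,1\}^D$. Extend $g_e$ by $g_e(*)=0$
and $g_e(z)=z_e$ for $z\in\{0,1\}^D$. Let $\pi$ be the probability on
$\{0,1\}^D$ under which the coordinates are independent with mean $\delta$. Let
$\pi_d$ be $\pi$ conditioned on $z_d=1$, so $\pi_d\le\pi/\delta$. For $y$ as
above, put $u=x_d(P')-x^\circ_d(P')$ and
\[
  G_y=Q_{P'}+u\pi_d+(\sigma(P')-u)\Delta.
\]
By Eq.~\eqref{eq:truncate}, this is a probability on $W$. It satisfies
$|E_{G_y}(g_e)-y_e|\le\delta$ for all $e$. Moreover,
\[
  G_y\le\lambda\mu+\pi/\delta+\Delta=\Lambda\bar\mu,
\]
where $\bar\mu$ is a probability independent of $y$, and
$\Lambda=\lambda+1/\delta+1\le3\lambda$. Let $\rho_y\le\Lambda$ be the density of
$G_y$ with respect to $\bar\mu$.

Draw $w_1,\dots,w_m$ independently from $\bar\mu$, where $m$ is the stated bound
on $|\hat\Omega|$. For $h=1$ or $h=g_e$, the variable $\rho_yh/\Lambda$ lies in
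$[0,1]$ and has mean at most $1/\Lambda$. By Eq.~\eqref{eq:chernoff},
\[
  \Bigl|\frac1m\sum_{i=1}^m\rho_y(w_i)h(w_i)-E_{G_y}(h)\Bigr|\le\delta
\]
fails with probability at most $2\exp(-m\delta^2/(3\Lambda))$. There are at most
$(n+1)|Y|$ pairs $(y,h)$, so some sample satisfies all these inequalities.

Take $\hat\Omega=\{1,\dots,m\}$ and $\hat f_e(i)=g_e(w_i)+\min f_e$. Let $\hat\M$
consist of the probabilities proportional to $i\mapsto\rho_y(w_i)$, for $y\in Y$.
The normalising constants are within $\delta$ of one, so normalising changes the
expectation of $g_e$ by at most $\delta$. That expectation is therefore within
$3\delta$ of $y_e$, and $|\hat r-r_Y|\le6\delta$. With Eq.~\eqref{eq:ry}, we get
$r-\eta-7\delta\le\hat r\le r+8\delta$.

For a general problem, first apply Lemma~\ref{lem:basic}(i). This costs another
$\delta$ on each side.
\end{proof}

\section{The Number Of States}
\label{sec:states}

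Most of our lower bounds come from problems in which a sure loss is compared with
several uncertain losses. A \emph{test problem} has options $D=\{0\}\cup V$, with
$f_0=-a$ constant, and $f_e=-g_e$ for $e\in V$. For non-empty $T\subseteq V$, put
\[
  v(T)=\sup_{P\in\M}\min_{e\in T}E_P(g_e),
  \qquad\text{so that}\qquad r(0,T\cup\{0\})=\max\{0,a-v(T)\}.
\]
Given an $\epsilon$-approximation, with $\alpha$ as in
Definition~\ref{def:approx}, and given $\hat P\in\hat\M$ and $\theta\ge0$, write
\[
  T_\theta(\hat P)=\{e\in V\colon
  E_{\hat P}(\hat f_e-\hat f_0)\le\alpha+\theta\}.
\]

\begin{lemma}\label{lem:test}
If $v(B)\ge a$, then $B\subseteq T_0(\hat P)$ for some $\hat P\in\hat\M$. If
$T_\theta(\hat P)$ is non-empty, then $v(T_\theta(\hat P))\ge a-\epsilon-\theta$.
\end{lemma}
\begin{proof}
In the first case, $r(0,B\cup\{0\})=0$. So $\hat r(0,B\cup\{0\})\le\alpha$, and
this regret is attained because $\hat\M$ is finite. In the second case, with
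$T=T_\theta(\hat P)$, we have $\hat r(0,T\cup\{0\})\le\alpha+\theta$. So
$a-v(T)\le r(0,T\cup\{0\})\le\epsilon+\theta$.
\end{proof}

Given disjoint events $A_1,\dots,A_k$ and subsets $F_1,\dots,F_k$ of $V$, we
shall use the gambles
\begin{equation}\label{eq:gambles}
  g_e=\sum_{i\colon e\in F_i}1_{A_i}.
\end{equation}
For these, $v(F_i)\ge\upr(A_i)$. If every $F_i$ has $s$ elements, then summing
over $e\in T$ gives
\begin{equation}\label{eq:sum}
  |T|\,v(T)\le s\,\upr(A_1\cup\dots\cup A_k).
\end{equation}

In Theorems~\ref{thm:main} and~\ref{thm:convex}, assume that $0<\tau\le\epsilon$
and $\epsilon+\tau<1$, and put
\[
  \kappa_-=\kappa(\epsilon+\tau),\qquad\kappa_+=\kappa(\epsilon-\tau).
\]
In these theorems and their proofs, $c$ and $C$ denote positive constants which
depend only on $\tau$, and which may change from line to line. For
$1\le k\le\infty$, define
\[
  \Phi(n,k)=\ell\log(\eu n/\ell),
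  \qquad\text{where }\ell=\min\{n,\log(2k)\}.
\]
This quantity increases with $\ell$, and equals $n$ when $\ell=n$.

\begin{theorem}\label{thm:main}
For every credal set and every $n\ge2$,
\begin{gather}
  c\min\{\kappa_-,\exp(cn)\}\le S(n,\epsilon)
  \le\min\{2^n,\,C\kappa_+\log(2\kappa_+)\log n\},\label{eq:states}\\
  S(n,\epsilon)\le N(n,\epsilon)\le\exp(C\Phi(n,\kappa_+)).\label{eq:charges}
\end{gather}
\end{theorem}
\begin{proof}
We start with the upper bounds. If $\kappa_+$ is finite, apply
Lemma~\ref{lem:small} with $\eta=\epsilon-\tau$, $k=\kappa_+$, and
$\delta=\tau/17$. Then $t\le C\log(2\kappa_+)$. Together with
Lemma~\ref{lem:basic}(ii), this gives the upper bound in Eq.~\eqref{eq:states}.
If $\log(2\kappa_+)\ge n$, then Eq.~\eqref{eq:charges} follows from
Lemma~\ref{lem:basic}(ii). Otherwise, put $\ell=\log(2\kappa_+)$, and choose an
integer $t'\ge t$ with $\ell\le t'\le C\ell$. Then
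\[
  N(n,\epsilon)\le n\binom{2n+t'}{t'}\le n(3\eu n/\ell)^{t'}
  \le\exp(C\Phi(n,\kappa_+)).
\]

For the lower bound, we use the geometric fact behind lower bounds for random
access codes \cite{antv}: a bounded vector is correlated with only a few words of
a suitable code. Put $q=\lceil32/\tau^2\rceil$ and $s=\lfloor(n-1)/q\rfloor$. We
may assume $s\ge1$, as the bound is otherwise trivial for small enough $c$. Let
$|V|=sq$ and
\[
  k=\min\bigl\{\kappa_-,\,
  \lfloor\exp\bigl((\tau^2/128)^2s/(6q)\bigr)\rfloor\bigr\}.
\]
Take disjoint events $A_1,\dots,A_k$ with $\upr(A_i)>a=\epsilon+\tau$. Take the
$s$-element sets $F_1,\dots,F_k$ of Lemma~\ref{lem:code} in the appendix.
Consider any $\epsilon$-approximation of the test problem given by
Eq.~\eqref{eq:gambles}. By Lemma~\ref{lem:basic}(iii), for each
$w\in\hat\Omega$, the function $e\mapsto\hat f_e(w)$ on $V$ has oscillation at
most $4$.

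Fix $i$. By Lemma~\ref{lem:test}, $F_i\subseteq T_0(\hat P)$ for some $\hat P$,
and $T=T_{\tau/2}(\hat P)$ satisfies $v(T)\ge\tau/2$. By Eq.~\eqref{eq:sum},
$|T|\le2s/\tau\le\tau|V|/16$. The function
\[
  u(e)=E_{\hat P}(\hat f_e-\hat f_0)-\alpha
\]
is non-positive on $F_i$ and exceeds $\tau/2$ on the non-empty set
$V\setminus T$. Its oscillation is at most $4$, so it exceeds $\tau/2-4$ on $T$.
Its mean over $V$ is thus at least $\tau/2-4|T|/|V|\ge\tau/4$. Hence
\[
  E_{\hat P}\Bigl(\frac1{|V|}\sum_{e\in V}\hat f_e
  -\frac1s\sum_{e\in F_i}\hat f_e\Bigr)\ge\tau/4.
\]
So the gamble in brackets is at least $\tau/4$ at some state $w\in\hat\Omega$. By
Lemma~\ref{lem:code}, a single state has this property for at most
$128q/\tau^2$ indices $i$. Therefore $|\hat\Omega|\ge k\tau^2/(128q)$, as
required.
\end{proof}

So the fragmentation number acts as the effective number of states of a credal
set, regardless of the size of $\Omega$.

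\section{The Critical Tolerance}
\label{sec:critical}

\begin{definition}
The \emph{critical tolerance} of $\M$ is
$\eta^*=\inf\{\eta\ge0\colon\kappa(\eta)<\infty\}$.
\end{definition}

In this section, $\M$ and $\epsilon$ are fixed and $n$ tends to infinity. Implied
constants may depend on both $\M$ and $\epsilon$.

\begin{corollary}\label{cor:threshold}
Let $\M$ be any credal set, and let $0<\epsilon<1$.
\begin{enumerate}[(i)]
\item If $\epsilon>\eta^*$, then every problem with $n$ options has an
$\epsilon$-approximation with $O(\log n)$ states and $n^{O(1)}$ charges.
\item If $\epsilon<\eta^*$, then $S(n,\epsilon)$ and $N(n,\epsilon)$ are both
$2^{\Theta(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Lemma~\ref{lem:small} with $\eta^*<\eta<\epsilon$ and
$\delta=(\epsilon-\eta)/17$. For (ii), apply Theorem~\ref{thm:main} with $\tau$
so small that $\epsilon+\tau<\eta^*$, in which case $\kappa_-=\infty$.
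\end{proof}

For example, let $\Omega$ be infinite, and let $\M$ be the contamination class
of all charges $(1-\beta)P_0+\beta Q$, with $P_0$ and $\beta>0$ fixed and $Q$
arbitrary. Then $\upr(A)=(1-\beta)P_0(A)+\beta$ for non-empty $A$. So
$\kappa(\eta)=\infty$ for $\eta<\beta$, and $\kappa(\beta+\delta)\le1/\delta$ for
$\delta>0$. Hence $\eta^*=\beta$. In contrast, if every $P\in\M$ satisfies
$P\le KP_0$ for a fixed $K$, then $\kappa(\eta)\le K/\eta$ and $\eta^*=0$.

Can the bounds in Corollary~\ref{cor:threshold}(i) be lowered further? For small
tolerances, the next theorem settles this up to the constants, including the one
in the exponent. Total boundedness refers to the metric $\sup_A|P(A)-Q(A)|$.

\begin{theorem}\label{thm:three}
Every credal set is of exactly one of the three types in
Table~\ref{tab:three}. For all sufficiently small $\epsilon>0$, the numbers
$S(n,\epsilon)$ and $N(n,\epsilon)$ grow as shown there.
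\end{theorem}

\begin{table}[h]
\begin{tabular}{l|cc}
  credal set & $S(n,\epsilon)$ & $N(n,\epsilon)$\\ \hline
  totally bounded & $O(1)$ & $O(1)$\\
  not totally bounded, $\eta^*=0$ & $\Theta(\log n)$ &
    $\Omega(n)$ and $n^{O(1)}$\\
  $\eta^*>0$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}$
\end{tabular}
\caption{Growth of the number of states and of the number of charges.}
\label{tab:three}
\end{table}

\begin{proof}
If $\M$ is totally bounded, then replacing it by a finite $\epsilon/2$-dense
subset raises each regret by at most $\epsilon$. Using these charges as states,
as in Lemma~\ref{lem:basic}(ii), gives the first row.
Corollary~\ref{cor:threshold} gives the third row and the upper bounds in the
second. In particular, the first and third types are disjoint. It remains to
prove the lower bounds in the second row.

Let $\M$ be of the second type. There are $\delta\in(0,1)$ and an infinite
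sequence of events $Z_1,Z_2,\dots$ such that
\[
  \sup_{P\in\M}|P(Z_i)-P(Z_j)|>\delta\qquad\text{for }i\ne j.
\]
Indeed, otherwise there would be a finite maximal family of this kind for each
$\delta$. Members of $\M$ which agree within $\delta$ on that family would agree
within $3\delta$ on every event, and $\M$ would be totally bounded. Let
$\epsilon\le\delta/4$.

To bound $S$, take options $d_i$ and $e_i$, for $i\le n/2$, with
$f_{d_i}=1_{Z_i}$ and $f_{e_i}=1_{Z_i}+\delta$. Label any two distinct indices
$i$ and $j$ so that $P(Z_i)>P(Z_j)+\delta$ for some $P\in\M$. Then
\[
  r(d_i,\{d_i,e_j\})=0,\qquad r(d_j,\{d_j,e_j\})=\delta.
\]
In an $\epsilon$-approximation, some $\hat P$ therefore has
$E_{\hat P}(\hat f_{e_j}-\hat f_{d_i})\le\alpha$, while every $\hat P$ has
$E_{\hat P}(\hat f_{e_j}-\hat f_{d_j})\ge\delta+\alpha-\epsilon$. So the gambles
$\hat f_{d_i}$ are at mutual distance at least $3\delta/4$ in the supremum norm.
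By Lemma~\ref{lem:basic}(iii), they all lie within distance $4$ of
$\hat f_{d_1}$. Comparing volumes gives
$\lfloor n/2\rfloor\le(12/\delta)^{|\hat\Omega|}$.

To bound $N$, apply Lemma~\ref{lem:dominate} to the partition generated by
$Z_1,\dots,Z_m$, with both $\eta$ and the small parameter equal to $\delta/16$.
As $\eta^*=0$, we obtain $\lambda$, independent of $m$, and a probability $\mu$
such that $\upr\le\delta/8+\lambda\mu$ on unions of cells. By Ramsey's theorem,
for large enough $m$ there are $2(n-1)$ of these events whose pairwise
intersections all have $\mu$-probability in one interval of length $1/n$.

Arrange these events in pairs $(Z,Z')$, indexed by a set $V$ of size $n-1$. For
each pair put $g_e=(1_Z-1_{Z'})/2$, ordering the pair so that
$\sup_{P\in\M}E_P(g_e)>\delta/2$. Then $|E_\mu(g_eg_{e'})|\le1/n$ for $e\ne e'$.
So the average $\bar g$ of the $g_e$ over a non-empty set $T\subseteq V$ has
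$E_\mu(\bar g^2)\le2/|T|$, and
\[
  v(T)\le\sup_{P\in\M}E_P(|\bar g|)\le\delta/8+\lambda\sqrt{2/|T|}.
\]
Consider the test problem with these gambles and $a=\delta/2$. By
Lemma~\ref{lem:test}, the sets $T_0(\hat P)$ cover $V$, and each non-empty one
has $v(T_0(\hat P))\ge\delta/4$. Each thus has at most $128\lambda^2/\delta^2$
elements, whence $|\hat\M|\ge(n-1)\delta^2/(128\lambda^2)$.
\end{proof}

The second type does occur. Let $P_0$ admit infinitely many independent events of
probability $1/2$, and let $\M$ be the set of all charges $P\le2P_0$. Then
$\eta^*=0$, and conditioning on those events gives infinitely many members of
$\M$ at mutual distance at least $1/2$.

\section{Convex Credal Sets}
\label{sec:convex}

Theorem~\ref{thm:main} leaves a gap for $N$. In general its lower bound cannot be
improved: the point masses on $k$ states have $\kappa_-=k$ and $N\le k$. We now
show that convexity forces the other extreme.

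\subsection{The Number Of Charges}

\begin{theorem}\label{thm:convex}
There is an $n_0$, depending only on $\tau$, with the following property. If $\M$
is convex, $n\ge n_0$, and $\kappa_-\ge(\log n)^3$, then
\[
  c\,\Phi(n,\kappa_-)\le\log N(n,\epsilon)\le C\,\Phi(n,\kappa_+).
\]
\end{theorem}
\begin{proof}
The upper bound is in Theorem~\ref{thm:main}. Put $k=\kappa_-$ and
$\ell=\min\{n,\log(2k)\}$, and let $K>1$ be a large constant depending only on
$\tau$. If $\ell\ge n/K$, then Theorem~\ref{thm:main} gives
$\log N\ge cn\ge c\Phi(n,k)$ for large $n$. So assume $\ell<n/K$. Then $k$ is
finite and $\ell=\log(2k)$. Put
\[
  p=\tau/12,\qquad s=\Bigl\lfloor\frac{\log(n/\ell)}{4\log(1/p)}\Bigr\rfloor.
\]
For large enough $K$, we have $1\le s\le\log n\le k^{1/3}$ and
\[
  (n-1)p^{s+1}\ge(n-1)p^{2s}\ge\tfrac12\ell\sqrt{n/\ell}
  \ge6\ell\log(n/\ell)\ge6(s+1)\ell.
\]
Hence Lemma~\ref{lem:random} in the appendix applies to a set $V$ of size $n-1$.
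Take its sets $F_i$, and take disjoint events $A_i$ and charges $P_i\in\M$ with
$P_i(A_i)>\epsilon+\tau$, for $i=1,\dots,k$. Consider any
$\epsilon$-approximation of the test problem given by Eq.~\eqref{eq:gambles} with
$a=\epsilon+\tau/2$.

For each $s$-element set $I\subseteq\{1,\dots,k\}$, let
\[
  B_I=\{e\in V\colon e\in F_i\text{ for at least }(1-\tau/2)s
  \text{ indices }i\in I\}.
\]
It contains the non-empty sets $V_{I,J}$ of Lemma~\ref{lem:random} whenever
$|J|\le\tau s/2$. By convexity, $\frac1s\sum_{i\in I}P_i$ belongs to $\M$.
Therefore $v(B_I)\ge(1-\tau/2)(\epsilon+\tau)\ge a$, and by Lemma~\ref{lem:test}
every $B_I$ is contained in some $T_0(\hat P)$.

Fix $\hat P$ with $T_0(\hat P)$ non-empty. By Lemma~\ref{lem:test},
$v(T_0(\hat P))\ge\tau/2$. So there is a $P\in\M$ such that
\begin{equation}\label{eq:third}
  \sum_{i\colon e\in F_i}P(A_i)\ge\tau/3\qquad\text{for all }e\in T_0(\hat P).
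\end{equation}
Let $H=\{i\colon P(A_i)\ge\tau/(6s)\}$, so that $|H|\le6s/\tau$. We claim that
$B_I\subseteq T_0(\hat P)$ implies $|I\cap H|>\tau s/2$.

Suppose not. Put $J=I\cap H$, and average the left side of Eq.~\eqref{eq:third}
over $e\in V_{I,J}\subseteq B_I$. Indices in $J$ contribute nothing. Those in
$I\setminus J$ contribute less than $\tau/6$ in total. By
Lemma~\ref{lem:random}, those outside $I$ contribute at most $2p=\tau/6$. This
contradicts Eq.~\eqref{eq:third}, and proves the claim.

Put $j=\lfloor\tau s/2\rfloor+1$. The proportion of sets $I$ with
$|I\cap H|\ge j$ is at most
\[
  \binom sj\Bigl(\frac{|H|}{k}\Bigr)^j\le\Bigl(\frac{6s^2}{\tau k}\Bigr)^j
  \le k^{-j/4},
\]
where the last step uses $s\le k^{1/3}$, and holds for large $n$ because
$k\ge(\log n)^3$. Hence
$\log|\hat\M|\ge(\tau s/8)\log k\ge c\Phi(n,k)$.
\end{proof}

For instance, if $\M$ is convex and both $\kappa_-$ and $\kappa_+$ lie between
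$\sqrt n$ and $n^2$, then $N(n,\epsilon)=n^{\Theta(\log n)}$. Some lower bound on
$\kappa_-$ in terms of $n$ is necessary in the theorem, because $N$ remains
bounded when $\M$ is a fixed credal set on a finite space.

\subsection{The Exponential Rate}

Below the critical tolerance, we can bound the base of the exponential in terms
of $\epsilon/\eta^*$ alone.

\begin{theorem}\label{thm:rate}
Let $0<\epsilon<\eta^*$, and put $\beta=1-\epsilon/\eta^*$. For every credal set,
\[
  \liminf_{n\to\infty}N(n,\epsilon)^{1/n}
  \ge1+\beta(1-\beta)^{(1-\beta)/\beta}\ge1+\beta/\eu.
\]
If $\M$ is convex, then also
\[
  \limsup_{n\to\infty}N(n,\epsilon)^{1/n}\le1+\beta.
\]
\end{theorem}
\begin{proof}
We prove the lower bound first. Let $0<\delta<\eta^*-\epsilon$, and put
\[
  a=\eta^*-\delta,\qquad b=\frac{a-\epsilon}{\eta^*+\delta},\qquad
  \zeta=b(1-b)^{(1-b)/b}.
\]
For every $k$ there are disjoint events $A_1,\dots,A_k$ with $\upr(A_i)>a$ whose
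union has upper probability at most $\eta^*+\delta$. Indeed, $\kappa(a)$ is
infinite, so we can form $\kappa(\eta^*+\delta)+1$ disjoint batches of $k$ such
events. The unions of the batches cannot all have upper probability above
$\eta^*+\delta$.

Let $|V|=n-1$ and $1\le s\le n-1$. Let $F_1,\dots,F_k$ be all the $s$-element
subsets of $V$, and consider the test problem given by Eq.~\eqref{eq:gambles}. By
Lemma~\ref{lem:test} and Eq.~\eqref{eq:sum}, each $F_i$ lies in some
$T_0(\hat P)$, and $|T_0(\hat P)|\le s/b$. For $s\le m\le s/b$, the binomial
theorem gives
\[
  \binom ms\le b^{-s}(1-b)^{-(m-s)}\le\zeta^{-s}.
\]
Hence $N(n,\epsilon)\ge\binom{n-1}{s}\zeta^s$. This also holds for $s=0$. Summing
over $s$ yields $nN(n,\epsilon)\ge(1+\zeta)^{n-1}$. Let $n\to\infty$ and then
$\delta\to0$. The second inequality in the statement follows from
$\log(1-\beta)\ge-\beta/(1-\beta)$.

Now let $\M$ be convex. Fix $0<\delta<\epsilon/3$, and put
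\[
  \eta=\eta^*+\delta,\qquad\theta=\frac{\epsilon-3\delta}{\eta+4\delta}\in(0,1).
\]
By Lemma~\ref{lem:basic}(i), it suffices to find an
$(\epsilon-2\delta)$-approximation when $\Omega$ is finite, $\M$ is closed and
convex, and $\kappa(\eta)$ is at most its original finite value.

For each $d\in B\subseteq D$, choose $P_{d,B}\in\M$ attaining $r(d,B)$, and
choose a class of Lemma~\ref{lem:classes} containing it. Group the pairs $(d,B)$
according to $d$, that class, $\lfloor x_d(P_{d,B})/\delta\rfloor$, and
$\lfloor r(d,B)/\delta\rfloor$. Since $r(d,B)$ is within one of
$\max_{e\in B}(\min f_e-\min f_d)$, the last quantity takes at most
$n(2/\delta+2)$ values for each $d$. So the number of groups is bounded by a
polynomial in $n$.

Fix a group, with option $d$, family of menus $\F$, and largest regret $\gamma$.
Suppose $e$ belongs to some $B'\in\F$. Comparing $P_{d,B}$ with $P_{d,B'}$, and
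using Lemma~\ref{lem:classes}, we find for every $B\in\F$ that
\[
  E_{P_{d,B}}(f_e-f_d)\le
  \begin{cases}
    \gamma&\text{if }e\in B,\\
    \gamma+\eta+4\delta&\text{otherwise.}
  \end{cases}
\]
Apply Lemma~\ref{lem:cover} in the appendix to $\F$ and $\theta$. For each of its
sets $T$, the charge $P_T=\sum_B\pi_T(B)P_{d,B}$ belongs to $\M$, and
\[
  E_{P_T}(f_e-f_d)\le\gamma+\theta(\eta+4\delta)=\gamma+\epsilon-3\delta
  \qquad\text{for all }e\in T.
\]
Let $\hat\M$ consist of the charges $P_T$ from all groups, and keep the states
and losses. Then $\hat r\ge r$, because $\hat\M\subseteq\M$. Also
$\hat r\le r+\epsilon-2\delta$, because each menu of a group lies in one of its
sets $T$ and has regret at least $\gamma-\delta$. Finally,
$|\hat\M|\le n^{O(1)}(2-\theta)^n$. As $\delta\to0$, the base $2-\theta$ tends to
$1+\beta$.
\end{proof}

For convex credal sets, the logarithms of the two bounds differ by a factor of at
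most $\eu$. Both bases tend to $2$ as $\epsilon\to0$, and to $1$ as
$\epsilon\to\eta^*$. For the contamination class with weight $0.1$, at tolerance
$0.05$, they are $1.25$ and $1.5$.

The upper bound fails without convexity. Let $\M$ consist of the point masses on
an infinite space, so that $\eta^*=1$. In Eq.~\eqref{eq:gambles}, let the $A_i$
be singletons, let the $F_i$ be all subsets of $V$ of size
$\lfloor|V|/2\rfloor$, and take $a=1$. Then $v(T)>0$ only if $T$ lies inside some
$F_i$. By Lemma~\ref{lem:test}, each $F_i$ needs its own charge, so
$N(n,\epsilon)^{1/n}\to2$ for every $\epsilon<1$.

\section{Conclusion and Remarks}
\label{sec:conclusion}

How far the bounds of \cite{troffaes} can be improved depends on the upper
probabilities of disjoint events. An exponential number of states is unavoidable
below the critical tolerance, and a logarithmic number suffices above it. The
number of probabilities then drops from doubly exponential to polynomial.

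To obtain these savings, one has to give up uniform approximation of the losses
on the cells of a partition. If the gambles $f_d$ jointly take every value in
$\{0,1\}^n$, then any such approximation with error below $1/2$ has at least
$2^n$ cells, whatever the credal set. The states in Lemma~\ref{lem:small} are
sampled instead.

The exponential lower bounds require large menus. For pairwise comparisons,
keeping one charge for each ordered pair of options is enough. The upper bounds
concern the size of a model, and say nothing about the time needed to find it.

I have not determined the growth of $S$ and $N$ at $\epsilon=\eta^*$, the exact
base in Theorem~\ref{thm:rate}, or the best dependence of the constants on
$\tau$. Theorem~\ref{thm:three} shows that the factor $\log n$ in
Eq.~\eqref{eq:states} cannot be removed. Whether the factor $\log(2\kappa_+)$ is
needed remains open.

\appendix

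\section{Three Lemmas On Families Of Finite Sets}

The first two lemmas are routine random constructions. The counting step in the
first is the usual proof of the Johnson bound in coding theory.

\begin{lemma}\label{lem:code}
Let $0<\tau<1$ and $\theta=\tau^2/128$. Let $s$, $q$, and $k$ be positive
integers with $k\le\exp(\theta^2s/(6q))$, and let $|V|=sq$. There are $s$-element
subsets $F_1,\dots,F_k$ of $V$ such that, for every $h\colon V\to\mathbb{R}$ with
$\osc h\le4$, at most $128q/\tau^2$ indices $i$ satisfy
\[
  \frac1{|V|}\sum_{e\in V}h(e)-\frac1s\sum_{e\in F_i}h(e)\ge\tau/4.
\]
\end{lemma}
\begin{proof}
Split $V$ into $s$ blocks of size $q$. Form each $F_i$ by picking one element
from each block, uniformly and independently. By Eq.~\eqref{eq:chernoff}, a given
pair has $|F_i\cap F_j|>(1+\theta)s/q$ with probability at most
$\exp(-\theta^2s/(3q))\le k^{-2}$. Fix an outcome in which no pair does.

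The vectors $z_i=1_V/|V|-1_{F_i}/s$ are orthogonal to the constants, and
\[
  \|z_i\|_2^2\le\frac{q}{|V|},\qquad
  \langle z_i,z_j\rangle=\frac{|F_i\cap F_j|}{s^2}-\frac1{|V|}
  \le\frac{\theta}{|V|}\quad(i\ne j).
\]
After subtracting a constant, $\|h\|_2^2\le4|V|$. Suppose $m$ indices satisfy
$\langle z_i,h\rangle\ge\tau/4$. Applying the Cauchy--Schwarz inequality to the
sum of these $z_i$ gives $(m\tau/4)^2\le4mq+4\theta m^2$. Hence
$m\le128q/\tau^2$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $0<p\le1/12$ and $1\le s\le k$, and let $V$ be a finite set with
$|V|p^{s+1}\ge6(s+1)\log(2k)$. There are subsets $F_1,\dots,F_k$ of $V$ such
that, whenever $J\subseteq I\subseteq\{1,\dots,k\}$ and $|I|=s$, the set
\[
  V_{I,J}=\{e\in V\colon e\in F_i\text{ for all }i\in I\setminus J,\
  e\notin F_i\text{ for all }i\in J\}
\]
is non-empty, and $|V_{I,J}\cap F_i|\le2p|V_{I,J}|$ for every $i\notin I$.
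\end{lemma}
\begin{proof}
Put each element into each $F_i$ independently with probability $p$. Fix $I$ and
$J$. The expected size of $V_{I,J}$ is at least $|V|p^s$. By
Eq.~\eqref{eq:chernoff}, its size is below $|V|p^s/2$ with probability at most
$\exp(-|V|p^s/8)$.

Condition on the sets $F_i$ with $i\in I$, and suppose the size is at least
$|V|p^s/2$. For each $i\notin I$, the required inequality fails with probability
at most $\exp(-p|V_{I,J}|/3)\le\exp(-|V|p^{s+1}/6)$. So the pair $(I,J)$ fails
with probability at most $k\exp(-|V|p^{s+1}/6)\le k(2k)^{-s-1}$. There are at
most $(2k)^s$ pairs, so with probability at least $1/2$ none fails.
\end{proof}

The last lemma covers a family by a few supersets, in the spirit of the container
method \cite{containers}.

\begin{lemma}\label{lem:cover}
Let $\F$ be a family of subsets of an $n$-element set, and let $0<\theta<1$.
There are at most $\lceil n(2-\theta)^n\rceil$ sets $T$ such that every member of
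$\F$ lies in one of them, and such that for each $T$ there is a probability
$\pi_T$ on $\F$ with
\[
  \pi_T(\{B\colon e\notin B\})\le\theta\qquad\text{for every }e\in T.
\]
\end{lemma}
\begin{proof}
We may assume that $\F$ is non-empty. Put $p=1/(2-\theta)$, so that
$1-p+p\theta=p$, and define
\[
  \Psi(T)=\sum_{B\in\F,\ B\subseteq T}\theta^{|T\setminus B|}.
\]
If $T$ contains each element independently with probability $p$, then
\[
  E(\Psi(T))=\sum_{B\in\F}p^{|B|}(1-p+p\theta)^{n-|B|}=p^n|\F|.
\]
So a set $T$ maximising $\Psi$ contains at least $p^n|\F|$ members of $\F$. Give
each such member $B$ the probability $\pi_T(B)=\theta^{|T\setminus B|}/\Psi(T)$.
For $e\in T$, maximality yields
\[
  \pi_T(\{B\colon e\notin B\})=\theta\,\Psi(T\setminus\{e\})/\Psi(T)\le\theta.
\]
Remove the members contained in $T$, and repeat. After $m$ rounds, at most
$2^n\exp(-mp^n)$ members remain. This is less than one for
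$m=\lceil np^{-n}\rceil$.
\end{proof}

\end{document}
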